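\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Peer Truth Serum with Any Finite Number of Peers:\\
Uniqueness for Self-Predicting Bayesian Agents\\ and Non-Binary Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract:}
Crowdsourced answers that cannot be verified are often rewarded by comparing
them with the answers of peers. Faltings, Jurca and Radanovic showed that the
Peer Truth Serum is the only such reward that is truthful for all agents who
hold the public prior and update it in a self-predicting way. Their theorem
allows one peer per payment, and demands truthfulness also for updates that
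come from no Bayesian model of the phenomenon. We remove both limitations. With
at least three possible answers, the Peer Truth Serum is unique among payments
that use any finite number of peer reports, even if truthfulness is demanded
only for self-predicting Bayesian agents who hold the public prior and regard
observations as conditionally i.i.d. We also show that a $k$-peer payment that
is $\varepsilon$-truthful for these agents is within weighted distance
$O(k^2\varepsilon)$ of the serum for each fixed prior, and that the factor
$k^2$ is optimal. This stronger uniqueness fails for binary answers. It also
fails for the quadratic variant of the serum when the prior probabilities are
pairwise distinct.

\section{Introduction}

``Get a second opinion'' is the usual advice to people who cannot check an
answer themselves, and those who can afford it ask for a third and a fourth.
A crowdsourcing platform can afford many. It receives dozens of ratings for one
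hotel, labels for one image, or readings of one pollution level. Each
contributor has to be paid in a way that makes honesty worthwhile, and the
other contributions are usually the only evidence on which to base the payment.

We consider a \emph{center} that collects observations with values in a finite
set $X$ from self-interested \emph{agents}, and publishes the distribution $R$
of the reports received so far. The \emph{Peer Truth Serum} (PTS) pays an agent
an amount proportional to $1/R[r]$ if her report $r$ matches that of one random
peer. It is truthful for agents whose prior is $R$ and whose updates are
\emph{self-predicting}: an observation raises the probability of the observed
value by a larger factor than that of any other value. The main theorem of
Faltings, Jurca and Radanovic \cite[Theorem 2]{FJR} states that PTS is the only
arbitrage-free mechanism that, for all self-predicting updates, is truthful
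when the common prior is close to $R$ and asymptotically accurate when the
common prior is informed.

That theorem leaves a designer two ways to look for something better. First, it
considers only payments based on a single peer. With several peers one can
reward agreement with the majority, pay a bonus for unanimity, or apply any
other nonlinear function to the peers' histogram. Second, it requires
truthfulness for every self-predicting posterior. The standard model of peer
prediction \cite{MRZ,Prelec} is narrower: there is an unknown state,
observations are independent given the state, and agents apply Bayes' rule.
This ties together an agent's predictions about different peers, and a
nonlinear payment might exploit those ties. With infinitely many peers it can.
Paying the logarithm of the ratio between the peers' frequency of $r$ and
$R[r]$ gives no Bayesian agent with prior $R$ a reason to lie, whether or not
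she is self-predicting (cf.\ \cite{RF15}).

We show that with finitely many peers and at least three possible answers,
these two freedoms together produce no new mechanism for self-predicting
agents.

\section{Related Work}

Peer prediction \cite{MRZ} obtains truthful reports when the center knows the
agents' belief model. The Bayesian truth serum \cite{Prelec} dispenses with
this knowledge by also asking for predictions. We study \emph{minimal}
mechanisms, which ask for the observation alone. These cannot be truthful for
all belief models \cite{RF13}, so some restriction on beliefs is needed. The
self-predicting condition and the payment $1/R[r]$ appear in the work of Jurca
and Faltings \cite{JF11}.

Apart from \cite{FJR}, the closest result is due to Frongillo and Witkowski
\cite{FW}. They identify minimal mechanisms with power diagrams, and deduce
that several one-peer mechanisms, including PTS and its quadratic counterpart,
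are unique up to affine transformations. Their argument applies when the
admissible posteriors fill the probability simplex. The posteriors of Bayesian
agents over $k\ge2$ peers are mixtures of product distributions and do not fill
it. The difference is substantive: in our setting PTS remains unique, whereas
the quadratic mechanism in general does not.

Additional peers are known to help in other settings. Jurca and Faltings
\cite{JF09} use them to remove lying equilibria when signals are binary and
beliefs are known, and the logarithmic PTS of Radanovic and Faltings
\cite{RF15} relies on a large population. Other developments of PTS change how
$R$ is obtained, by estimating it from similar tasks \cite{RFJ} or searching
for it with a bandit algorithm \cite{RF18}. The latter work justifies its use
of one peer by noting, after \cite{RF13}, that nothing is lost when belief
updates are unrestricted. Our question concerns restricted updates.

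In multi-task peer prediction, recent work studies finite-sample payments
through the polynomials that give their expectations \cite{Aznag,Kong}. Aznag
et al.\ \cite{Aznag} show that for binary reports the determinant mutual
information is unique with four or five samples, and is no longer unique with
six. We use the same classical representation \cite{Halmos} for a single task,
and obtain a uniqueness result that holds for every number of samples. Our
other tools are also classical: Lagrange multipliers \cite{Rock}, Markov's
inequality for polynomials, and Jackson's kernel \cite{DL}.

\section{Contributions}

All results below concern Bayesian agents who regard observations as
conditionally i.i.d.\ and whose prior is the public distribution $R$.

Our main result, Theorem~\ref{thm:main}, strengthens the uniqueness theorem of
\cite{FJR}. For $|X|\ge3$ and any finite number $k$ of peers, a payment that is
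truthful for all self-predicting agents of this kind is PTS averaged over the
peers, up to scaling and a term that ignores the agent's report. It suffices to
demand this for agents who are certain that the true distribution lies in an
arbitrarily small neighborhood of $R$. Absence of arbitrage, and asymptotic
accuracy under informed priors, follow as consequences. The proof rests on an
exact description of all weakly truthful expected payments, with no regularity
assumption (Proposition~\ref{prop:bounds}). This description also yields
uniqueness for bounded mechanisms that consult a random, almost surely finite
number of peers (Theorem~\ref{thm:sequential}).

Second, we make the uniqueness quantitative (Theorem~\ref{thm:stable}). For
$|X|\ge3$ and fixed $R$, if no self-predicting agent can gain more than
$\varepsilon$ by lying, then the incentives are within weighted distance
$O(k^2\varepsilon)$ of those of PTS. The order $k^2$ cannot be improved.

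Third, we determine limits of the result. For binary answers it holds with one
peer and fails with two (Proposition~\ref{prop:binary}). For the serums derived
from other separable analytic scoring rules and $|X|\ge3$, it fails at almost
every $R$ (Theorem~\ref{thm:other}).

\section{Setting}

Observations take values in a set $X$ of size $N$, and are drawn independently
from an unknown fully mixed distribution $Q$. As in \cite{FJR}, the center
works in rounds. In each round $M$ new risk-neutral agents submit one report
each. The center adds the reports to a histogram, which starts with positive
counts, and publishes its normalization $R^t$ after round $t$. We write $R$ for
the distribution currently published. It is fixed throughout, except where we
discuss convergence.

It is convenient to measure distributions relative to $R$. We put
$u_x=Q[x]/R[x]$, so that the distributions on $X$ form the simplex
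\[
K=\Big\{u\in\mathbb{R}^X: u\ge0,\ \sum_x R[x]u_x=1\Big\}.
\]
The fully mixed ones form its relative interior $K^\circ$, and $R$ itself is
the point $\one=(1,\dots,1)$. All coordinates on $K$ are at most
$L=\max_x 1/R[x]$. A \emph{neighborhood} is a relatively open set
$U\subseteq K^\circ$ that contains $\one$.

\subsection{Peer consistency mechanisms with several peers}

\begin{definition}
For $1\le k<M$, a \emph{$k$-peer payment function} assigns a real reward
$\tau(r,rr)$ to the agent's report $r\in X$ and the reference reports
$rr=(rr_1,\dots,rr_k)\in X^k$, and is symmetric in the reference reports. A
\emph{$k$-peer mechanism} specifies such a function for every $R$.
\end{definition}

The peers are drawn in random order from the other agents of the round, so
symmetry is no restriction. A randomized reward can be replaced by its
expectation. We assume nothing about how the function depends on $R$.

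Let $S_r(u)$ be the expected reward for report $r$ when the reference reports
are drawn independently from the distribution $u$. We call $S=(S_r)_{r\in X}$
the \emph{expected payment}. The following fact is standard \cite{Halmos}.

\begin{lemma}\label{lem:poly}
The map $\tau\mapsto S$ is a bijection between $k$-peer payment functions and
families of $N$ polynomial functions of degree at most $k$ on $K$.
\end{lemma}

\begin{proof}
Grouping reference reports by their count vector $m$ gives
$S_r=\sum_{|m|=k}\binom{k}{m}\tau(r,m)\prod_xQ[x]^{m_x}$. These monomials span
the polynomials of degree at most $k$ on the simplex, since terms of lower
degree can be multiplied by powers of $\sum_xQ[x]=1$. They are independent,
since a homogeneous polynomial that vanishes on the simplex vanishes on the
positive orthant.
\end{proof}

\subsection{Agent beliefs}

An agent has a prior $Pr[\cdot]$ for the observation of a peer, and a posterior
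$Pr[\cdot|o]$ after she observes $o$. Following \cite{FJR}, her update is
\emph{self-predicting} if $Pr[o|o]/Pr[o]>Pr[x|o]/Pr[x]$ for all $x\ne o$. Our
uniqueness results use only updates of the following special form.

\begin{definition}
A \emph{Bayesian belief with prior $R$} is a finitely supported probability
distribution $\mu$ on $K^\circ$ with $\E_\mu[u]=\one$. Its holder believes that
the state $u$ is drawn from $\mu$, and that all observations are then drawn
independently from $u$.
\end{definition}

Different agents may hold different beliefs $\mu$. By Bayes' rule, observing
$o$ multiplies the probability of state $u$ by $u_o$, so that
$Pr[x|o]/R[x]=\E_\mu[u_ou_x]$. Thus $\mu$ is self-predicting exactly when
\[
\E_\mu[q_{xy}]>0\quad\text{for all }x\ne y,
\qquad\text{where } q_{xy}(u)=u_x(u_x-u_y).
\]
We write $\B(U)$ for the set of self-predicting Bayesian beliefs with prior $R$
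that are supported in the neighborhood $U$.

We will use two simple beliefs repeatedly. Take a partition of $X$ and
$0<\eta<1$. For each block $A$, with indicator vector $\one_A$, give
probability $R[A]$ to the state $(1-\eta)\one+\eta\one_A/R[A]$. The mean is
$\one$, and for $x\in A$ a direct calculation gives
\begin{equation}\label{eq:block}
\E[q_{xy}]=\begin{cases}\eta^2/R[A]&\text{if }y\notin A,\\
0&\text{if }y\in A.\end{cases}
\end{equation}
Let $\mu_\eta$ be the belief obtained from the partition into singletons, and
$\mu_\eta^{or}$ the one obtained when $\{o,r\}$ is the only larger block. For
small $\eta$ both are supported in any given neighborhood $U$, and
$\mu_\eta\in\B(U)$.

\section{Properties of incentive mechanisms}

\subsection{Truthful}

If the peers are honest, an agent with belief $\mu$ who observes $o$ and
reports $r$ expects the reward $\E_\mu[u_oS_r]$.

\begin{definition}
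An expected payment $S$, or a payment function that induces it, is
\emph{truthful} for a set of Bayesian beliefs with prior $R$ if
\[
\E_\mu[u_o(S_o-S_r)]>0
\]
for every $\mu$ in the set and all $o\ne r$. It is
\emph{$\varepsilon$-truthful} if these expectations are at least
$-\varepsilon$, and \emph{weakly truthful} if it is $0$-truthful.
\end{definition}

Truthfulness says that honesty is a strict equilibrium whichever beliefs from
the set the agents hold. This is the solution concept of \cite{FJR}.

\subsection{Arbitrage-free and asymptotically accurate}

A payment is \emph{arbitrage-free} if $S_r(\one)$ is the same for all $r$. A
mechanism is \emph{asymptotically accurate} if it has strict equilibria under
which $R^t$ converges to $Q$. Accuracy is studied under the following
conditions from \cite{FJR}. A prior is \emph{informed} if
$(R[x]-Q[x])(R[x]-Pr[x])\ge0$ for all $x$. For $0\le\rho<1$, the distribution
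$R$ is \emph{$\rho$-close} to the prior if $|R[x]-Pr[x]|\le\rho Pr[x]$ for all
$x$. We say that an update \emph{tolerates} $\rho$ if
\[
(1-\rho)\frac{Pr[o|o]}{Pr[o]}>(1+\rho)\frac{Pr[x|o]}{Pr[x]}
\qquad\text{for all }x\ne o.
\]
This is the gap condition of \cite{FJR}, and for $\rho=0$ it is
self-prediction.

\section{Uniqueness of the Peer Truth Serum}

We derive necessary conditions in two steps. The first step ignores how the
expected payment is produced, so it applies even to an infinite population of
peers. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

\begin{proposition}[two-sided bounds]\label{prop:bounds}
Let $N\ge3$, let $U$ be a neighborhood, and let $S_r:U\to\mathbb{R}$, $r\in X$,
be arbitrary functions. Then $S$ is weakly truthful for $\B(U)$ if and only if
for each pair $o\ne r$ there are $a\in\mathbb{R}$ and $b\ge0$ such that, with
$w=u_o-u_r$,
\begin{equation}\label{eq:bounds}
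\frac{w\,(b+a^+u_o-a^-u_r)}{u_o}\ \le\ S_o-S_r\ \le\
\frac{w\,(b+a^+u_r-a^-u_o)}{u_r}\qquad\text{on }U.
\end{equation}
\end{proposition}

\noindent{\bf Proof}: see Section~\ref{pf:bounds}.\medskip

The two parameters correspond to known mechanisms. For $a=1$ and $b=0$ the
bounds coincide and give PTS, with $S_r=u_r$. For $a=0$ and $b=1$ they read
$1-u_r/u_o\le S_o-S_r\le u_o/u_r-1$, which holds for the logarithmic payment
$S_r=\log u_r$.

The second step excludes $b>0$. Where $u_o=u_r=s$, the two bounds touch and
force $S_o-S_r$ to have slope $a+b/s$ in $w$. If there is a third value to take
up the remaining probability, $s$ can decrease to zero, and no polynomial has
such a slope.

\begin{proposition}[no logarithmic part]\label{prop:linear}
Let $N\ge3$ and let $S_r:K\to\mathbb{R}$, $r\in X$, be weakly truthful for
$\B(U)$. Suppose that either
\begin{itemize}
\item[(i)] every $S_r$ is a polynomial and $U$ is any neighborhood, or
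\item[(ii)] every $S_r$ is continuous on $K$ and $U=K^\circ$.
\end{itemize}
Then there is $C\ge0$ such that $S_r(u)-Cu_r$ does not depend on $r$, for all
$u\in K$.
\end{proposition}

\noindent{\bf Proof}: see Section~\ref{pf:linear}.\medskip

The payments that remain are averages of the one-peer serum of \cite{FJR}.

\begin{definition}
A \emph{$k$-peer Peer Truth Serum} is a payment function
\begin{equation}\label{eq:pts}
\tau(r,rr)=f(rr)+\frac{C}{R[r]}\cdot\frac{|\{j: rr_j=r\}|}{k},
\end{equation}
where $C>0$ and $f$ is any symmetric function of the reference reports. Both
may depend on $R$.
\end{definition}

Averaging over peers preserves the guarantees of the one-peer serum. The next
proposition is therefore essentially that of \cite{FJR}, and we prove it only
for completeness. It does not require Bayesian beliefs.

\begin{proposition}\label{prop:suff}
A mechanism that uses a $k$-peer PTS at every $R$ is arbitrage-free. If in each
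round the agents have a common prior and updates that tolerate $\rho$, then
\begin{itemize}
\item[a)] honesty is a strict equilibrium whenever $R$ is $\rho$-close to the
prior, and
\item[b)] the mechanism is asymptotically accurate, with almost sure
convergence, if in every round the prior is informed or $R$ is $\rho$-close to
it.
\end{itemize}
\end{proposition}

\noindent{\bf Proof}: see Section~\ref{pf:suff}.\medskip

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $N\ge3$, let $k\ge1$, and let $U$ be any neighborhood. A $k$-peer payment
function is truthful for $\B(U)$ if and only if it is a $k$-peer Peer Truth
Serum. It is weakly truthful for $\B(U)$ if and only if it has the form
\eqref{eq:pts} with $C\ge0$.

In particular, if a $k$-peer mechanism is truthful at every $R$ for the
self-predicting Bayesian beliefs with prior $R$ supported in some neighborhood,
then it is arbitrage-free and has properties a) and b) under the assumptions of
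Proposition~\ref{prop:suff}.
\end{theorem}

\begin{proof}
For \eqref{eq:pts} we have $S_o-S_r=C(u_o-u_r)$, and hence
\begin{equation}\label{eq:adv}
\E_\mu[u_o(S_o-S_r)]=C\,\E_\mu[q_{or}].
\end{equation}
This proves both ``if'' statements. Conversely, let $\tau$ be weakly truthful
for $\B(U)$. By Lemma~\ref{lem:poly} and Proposition~\ref{prop:linear}(i), the
polynomial $S_r-Cu_r$ is independent of $r$ for some $C\ge0$. It is the
expectation of $\tau(r,rr)-C|\{j:rr_j=r\}|/(kR[r])$, which is then independent
of $r$ by Lemma~\ref{lem:poly}. This gives \eqref{eq:pts}. If $\tau$ is
truthful, \eqref{eq:adv} gives $C>0$, as $\B(U)$ is not empty. The last claim
follows from Proposition~\ref{prop:suff}.
\end{proof}

The beliefs needed in the theorem are simple. The conditions $\E_\mu[u]=\one$
and $\E_\mu[q_{xy}]>0$, together with one incentive constraint, involve
$(N-1)+N(N-1)+1=N^2$ expectations. By Carath\'eodory's theorem, every payment
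function other than PTS therefore fails to be truthful for a belief in $\B(U)$
with at most $N^2+1$ states, however large $k$ is.

\begin{example}
Let $X=\{x,y,z\}$ and let $R$ be uniform. Consider an agent who finds the three
states in Figure~\ref{fig:example} equally likely. Her prior is $R$ and her
update is self-predicting, so PTS makes her honest.

Suppose that the center instead uses two peers and pays $1$ if both agree with
her. After observing $x$, she gives the states probabilities $0.35$, $0.40$ and
$0.25$. Reporting $x$ earns $0.35^3+0.40^3+0.25^3=0.1225$, whereas reporting
$y$ earns $0.35\cdot0.60^2+0.40\cdot0.15^2+0.25^3\approx0.1506$. She will not
be honest. By Theorem~\ref{thm:main}, even adding an arbitrarily small positive
multiple of this bonus to PTS makes some self-predicting Bayesian agent prefer
a lie.
\end{example}

\begin{figure}[ht]
\centering
\begin{tabular}{l|c|c|c|}
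 & $x$ & $y$ & $z$\\ \hline
$Q$ in state 1 & 0.35 & 0.60 & 0.05\\
$Q$ in state 2 & 0.40 & 0.15 & 0.45\\
$Q$ in state 3 & 0.25 & 0.25 & 0.50\\ \hline
$Pr[\cdot|x]$ & 0.3450 & 0.3325 & 0.3225\\
$Pr[\cdot|y]$ & 0.3325 & 0.4450 & 0.2225\\
$Pr[\cdot|z]$ & 0.3225 & 0.2225 & 0.4550
\end{tabular}
\caption{A self-predicting Bayesian belief that defeats the unanimity bonus.}
\label{fig:example}
\end{figure}

The center might also decide adaptively how many peers to consult. A
\emph{sequential payment rule} reads reference reports one at a time from an
unlimited supply. Using $r$, the reports read so far and private randomness, it
decides whether to stop and what to pay. We call the rule \emph{terminating} if
it stops almost surely for every $r$ and i.i.d.\ reference reports from any
distribution on $X$, including distributions that are not fully mixed.

\begin{theorem}\label{thm:sequential}
Let $N\ge3$. A terminating sequential payment rule with bounded payments is
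truthful for $\B(K^\circ)$ if and only if there is $C>0$ such that
$S_o-S_r=C(u_o-u_r)$ on $K$ for all $o,r$.
\end{theorem}

\begin{proof}
Let $T$ be the number of reports read when the agent reports $r$. Both
$\mathbb{P}_u(T>n)$ and the expected payment on the event $T\le n$ are
polynomials in $u$. The former decreases to zero at every point of the compact
set $K$, and hence uniformly by Dini's theorem. As payments are bounded, $S_r$
is a uniform limit of polynomials and is continuous on $K$. Now apply
Proposition~\ref{prop:linear}(ii) and \eqref{eq:adv}.
\end{proof}

\section{Stability of the Peer Truth Serum}

A designer may accept a mechanism in which lying pays very little. We now
determine how much freedom this buys. We measure the distance of a payment
function from PTS by
\[
\dist(\tau)=\inf_{C\ge0}\ \max_{o\ne r}\ \max_{u\in K}\
\min(u_o,u_r)\,\big|S_o(u)-S_r(u)-C(u_o-u_r)\big|.
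\]
The weight discounts states in which one of the two values is almost never
observed. It is at least $1/2$ on all states with $Q\ge R/2$.

\begin{theorem}\label{thm:stable}
Let $N\ge3$. There is a constant $c_R$, depending only on $R$, such that for all
$k\ge1$ and $\varepsilon\ge0$, every $k$-peer payment function that is
$\varepsilon$-truthful for $\B(K^\circ)$ satisfies
\[
\dist(\tau)\le c_R\,k^2\varepsilon.
\]
The order $k^2$ is optimal: for every sufficiently large $k$, some $k$-peer
payment function is $(8L/k^2)$-truthful for $\B(K^\circ)$ and has
$\dist(\tau)\ge1/20$.
\end{theorem}

\noindent{\bf Proof}: see Section~\ref{pf:stable}.\medskip

No bound on the payments is assumed. The theorem also shows what survives when
agents who are only barely self-predicting are excluded. Let $0<\delta\le1/8$,
and suppose that $\tau$ is weakly truthful just for the Bayesian beliefs with
prior $R$ that have $\E[q_{xy}]\ge\delta$ for all $x\ne y$. Let
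$I=\max_{o\ne r}\E_{\mu_{1/2}}[u_o(S_o-S_r)]$, which measures the scale of its
incentives. For any $\mu\in\B(K^\circ)$, the mixture
$(1-4\delta)\mu+4\delta\mu_{1/2}$ is such a belief by \eqref{eq:block}. Hence
$\tau$ is $8\delta I$-truthful for $\B(K^\circ)$, and
$\dist(\tau)\le8c_Rk^2\delta I$. Departing from PTS by a fixed fraction of the
incentive thus takes $\Omega(\delta^{-1/2})$ peers.

\section{Feasibility results}

Uniqueness turns the limitations of PTS into limitations of all mechanisms with
finitely many peers. Additional peers cannot be used to relax self-prediction,
to accommodate a second prior, or to remove the uninformative equilibria.

\begin{theorem}\label{thm:feasible}
Let $N\ge3$, and let $\tau$ be a $k$-peer payment function that is truthful for
$\B(U)$ for some neighborhood $U$. Then:
\begin{itemize}
\item[(i)] $\tau$ is truthful for a Bayesian belief with prior $R$ only if that
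belief is self-predicting, and some Bayesian belief with prior $R$ supported in
$U$ makes a lie strictly profitable;
\item[(ii)] for no fully mixed $R'\ne R$ is $\tau$ also truthful for all
self-predicting Bayesian beliefs with prior $R'$;
\item[(iii)] for each $x\in X$, it is a strict equilibrium that all agents
report $x$ regardless of their observations.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\tau$ has the form \eqref{eq:pts} with $C>0$. The
first part of (i) is \eqref{eq:adv}. For the second, use a third value to
choose $v$ with $v_o=1$, $v_r=2$ and $\sum_xR[x]v_x=0$. For small $\eta>0$, the
belief with equal weights on $\one\pm\eta v$ is supported in $U$ and has
$\E[q_{or}]=-\eta^2$.

If (ii) failed, Theorem~\ref{thm:main} applied to $R'$ would give $C'>0$ such
that $Q[r](C/R[r]-C'/R'[r])$ is independent of $r$ for all $Q$. Taking $Q$ to
be each point mass in turn shows that $R$ and $R'$ are proportional, hence
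equal.

For (iii), if all peers report $x$, then reporting $x$ pays $C/R[x]$ more than
any other report.
\end{proof}

\section{Specific results for binary answer spaces}

With two values, $u_o=u_r$ holds only at $\one$, and the argument of
Proposition~\ref{prop:linear} is not available. Its conclusion fails as soon as
there are two peers.

\begin{proposition}\label{prop:binary}
Let $N=2$ and let $U$ be a neighborhood. Every one-peer payment function that is
truthful for $\B(U)$ is a PTS. For each $k\ge2$, some $k$-peer payment function
is truthful for $\B(K^\circ)$ and is not a PTS.
\end{proposition}

\begin{proof}
Let $X=\{x,y\}$, $v=Q[x]-R[x]$ and $D=S_x-S_y$. For $k=1$, $D$ is affine. The
two incentive constraints for $\mu_\eta$, as $\eta\to0$, give $D(\one)=0$. So
$D$ is a multiple of $u_x-u_y$, and the multiple is positive by \eqref{eq:adv}.
Lemma~\ref{lem:poly} gives \eqref{eq:pts}.

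For $k\ge2$, take $S_x=v+v^2$ and $S_y=0$. Since $\E_\mu[v]=0$,
\[
\E_\mu\big[Q[x]D\big]=\E_\mu\big[v^2(1+Q[x])\big],\qquad
\E_\mu\big[-Q[y]D\big]=\E_\mu\big[v^2Q[x]\big].
\]
Both are positive unless $\mu$ is the point mass at $\one$, which is not
self-predicting. As $D$ is not affine, this payment is not a PTS.
\end{proof}

Thus PTS is the only $k$-peer payment that is truthful for self-predicting
Bayesian agents with prior $R$ precisely when $N\ge3$ or $k=1$.

\section{Other scoring rules}

In \cite{FJR}, PTS is also obtained by differentiating the logarithmic scoring
rule. Applied to the proper scoring rule with convex potential
$\sum_x\varphi(Q[x])$, where $\varphi''>0$, the same construction gives a
one-peer payment with expectation
\[
S_r=\gamma_r(u_r-1),\qquad \gamma_r=R[r]\,\varphi''(R[r]).
\]
We call a Bayesian belief with prior $R$ \emph{$\gamma$-self-predicting} if this
payment is truthful for it. For the logarithmic rule, $\gamma$ is constant. For
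the quadratic rule, $\gamma=2R$, and the condition is
$Pr[o|o]-R[o]>Pr[r|o]-R[r]$ for all $r\ne o$.

It is conjectured in \cite{FJR} that uniqueness extends to other scoring rules.
For one peer and arbitrary posteriors satisfying the condition, \cite{FW}
confirms this for the quadratic rule. The stronger uniqueness of
Theorem~\ref{thm:main} does not extend.

\begin{theorem}\label{thm:other}
Let $N\ge3$, and let the entries of $\gamma$ be positive and pairwise distinct.
For some finite $k$, there is a $k$-peer payment function that is truthful for
all $\gamma$-self-predicting Bayesian beliefs with prior $R$, and for which no
difference $S_o-S_r$ with $o\ne r$ is affine. Its incentives therefore differ
from those of every one-peer payment.
\end{theorem}

\noindent{\bf Proof}: see Section~\ref{pf:other}.\medskip

For the quadratic rule this applies whenever the entries of $R$ are distinct.
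More generally, suppose that $\varphi$ is analytic on $(0,1)$ and
$s\varphi''(s)$ is not constant. Then each $\gamma_o-\gamma_r$ is a nonzero
analytic function of $R$, so the theorem applies at almost every $R$. The
function $s\varphi''(s)$ is constant only for the logarithmic rule, up to
scaling and affine terms. Among separable analytic scoring rules, uniqueness
for all $k$ and $R$ therefore singles out PTS.

\section{Conclusions}

With at least three possible answers, a center that wants honest reports from
all self-predicting Bayesian agents with the public prior has only one kind of
incentive available, however large a finite panel of peers it consults. More
peers can reduce the variance of the reward, but the expected gain from one
report over another must be that of the Peer Truth Serum. For a fixed prior and
$k$ peers, moving a fixed distance away from these incentives creates gains
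from lying of order at least $1/k^2$.

These results strengthen the uniqueness part of \cite{FJR}. The conditions for
asymptotic accuracy are the same as there. Other mechanisms remain possible
when the center knows more about the beliefs, asks for more than the
observation, or gives each agent several tasks.

\section{Proofs}

Affine and polynomial functions are understood on the affine hull of $K$. When a
pair $o\ne r$ is fixed, we write
\[
D=S_o-S_r,\qquad w=u_o-u_r,\qquad H=\{u\in K: w=0\}.
\]
Let $e_x$ be the vertex of $K$ that represents the point mass on $x$. For
$N\ge3$, the set $H$ contains both $\one$, where $u_o=u_r=1$, and the vertices
$e_z$ with $z\ne o,r$, where $u_o=u_r=0$.

\subsection{Proof of Proposition \ref{prop:bounds}}\label{pf:bounds}

We first replace the quantification over beliefs by pointwise inequalities.

\begin{lemma}\label{lem:dual}
Let $g:U\to\mathbb{R}$ satisfy $\E_\mu[g]\ge0$ for all $\mu\in\B(U)$. Then there
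are an affine function $\ell$ with $\ell(\one)=0$ and numbers $\nu_{xy}\ge0$
such that $g\ge\ell+\sum_{x\ne y}\nu_{xy}q_{xy}$ on $U$.
\end{lemma}

\begin{proof}
Let $V=\{v:\sum_xR[x]v_x=0\}$. Consider all vectors
\[
\big(\E_\mu[u-\one],\ (\E_\mu[q_{xy}]-s_{xy})_{x\ne y},\ \E_\mu[g]+s_0\big)
\in V\times\mathbb{R}^{N(N-1)}\times\mathbb{R},
\]
where $\mu$ is any finitely supported distribution on $U$, and all $s_{xy}$ and
$s_0$ are positive. They form a convex set, which by assumption does not contain
the origin. Hence some nonzero linear functional
$(v,(t_{xy}),t_0)\mapsto-\lambda(v)-\sum\nu_{xy}t_{xy}+\nu_0t_0$ is nonnegative
on it. Letting each $s$ tend to infinity gives $\nu_{xy}\ge0$ and $\nu_0\ge0$.
Taking point masses and letting all $s$ tend to zero gives
\[
\nu_0\,g(u)\ge\lambda(u-\one)+\sum\nu_{xy}q_{xy}(u)\qquad(u\in U).
\]
If $\nu_0=0$, the expectation under $\mu_\eta\in\B(U)$ shows that all
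$\nu_{xy}$ vanish. Then $\lambda\le0$ near the origin of $V$, so $\lambda=0$, a
contradiction. We can therefore divide by $\nu_0$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $S$ be $\varepsilon$-truthful for $\B(U)$, fix $o\ne r$, and let
$\mu^{or}_\eta$ be supported in $U$. Then on $U$
\begin{align}
u_oD+\varepsilon&\ge\ell+\alpha u_ow+\beta w^2+J,\label{eq:p1}\\
-u_rD+\varepsilon&\ge\ell'-\alpha'u_rw+\beta'w^2+J'.\label{eq:p2}
\end{align}
Here $\ell,\ell'$ are affine and vanish at $\one$, the constants satisfy
$\beta\ge\alpha^-$ and $\beta'\ge(\alpha')^-$, and $J,J'$ are nonnegative
combinations of the $q_{xy}$ with $\{x,y\}\ne\{o,r\}$. The coefficients of $J$
and $J'$ sum to at most $2\varepsilon/\eta^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dual} to $u_oD+\varepsilon$ and to $-u_rD+\varepsilon$,
obtaining multipliers $\nu$ and $\nu'$. We have $q_{or}=u_ow=u_rw+w^2$ and
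$q_{ro}=-u_rw=-u_ow+w^2$. So \eqref{eq:p1} and \eqref{eq:p2} hold with
\[
\alpha=\nu_{or}-\nu_{ro},\quad\beta=\nu_{ro},\quad
\alpha'=\nu'_{ro}-\nu'_{or},\quad\beta'=\nu'_{or},
\]
and with $J,J'$ collecting the other terms. On $H\cap U$, the sum of the two
inequalities is $2\varepsilon\ge\ell+\ell'+J+J'$. The belief $\mu_\eta^{or}$ is
supported there. Under it $\ell+\ell'$ has mean zero, and by \eqref{eq:block}
each $q_{xy}$ occurring in $J+J'$ has mean at least $\eta^2$.
\end{proof}

\begin{proof}[Proof of the proposition]
If \eqref{eq:bounds} holds, then $u_oD\ge bw+a^+q_{or}+a^-q_{ro}$. The right
side has nonnegative mean under every $\mu\in\B(U)$, so $S$ is weakly truthful.

Conversely, let $S$ be weakly truthful. Apply Lemma~\ref{lem:pair} with
$\varepsilon=0$, so that $J=J'=0$. On $H\cap U$ we have $\ell+\ell'\le0$, with
equality at the relative interior point $\one$. Hence $\ell+\ell'$ vanishes on
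$H$, and $\ell+\ell'=cw$ for a constant $c$. Multiply \eqref{eq:p1} by $u_r$ and
\eqref{eq:p2} by $u_o$, and add. The terms in $D$ cancel, leaving
$w\Psi\le0$ on $U$, where
\[
\Psi=-\ell+cu_o+(\alpha-\alpha')u_ou_r+(\beta u_r+\beta'u_o)w.
\]
Since $w$ takes both signs arbitrarily near each point of $H\cap U$, the
polynomial $\Psi$ vanishes there. With $s=u_o=u_r$, this says that
\[
\ell=cs+(\alpha-\alpha')s^2\qquad\text{on }H\cap U.
\]
As $N\ge3$, $s$ is a nonconstant affine function on $H$. Since $\ell$ is affine,
$\alpha=\alpha'$; call this number $a$. Evaluation at $\one$ then gives $c=0$.
So $\ell$ vanishes on $H$, and $\ell=bw=-\ell'$ for some $b$. The inequality
$w\Psi\le0$ becomes $w^2(\beta u_r+\beta'u_o-b)\le0$, whence $b\ge0$. Finally,
$\beta,\beta'\ge a^-$, so \eqref{eq:p1} and \eqref{eq:p2} give
\begin{align*}
u_oD&\ge bw+au_ow+a^-w^2=w(b+a^+u_o-a^-u_r),\\
u_rD&\le bw+au_rw-a^-w^2=w(b+a^+u_r-a^-u_o).\qedhere
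\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}\label{pf:linear}

\begin{proof}
Fix $o\ne r$, and take $a$ and $b\ge0$ from Proposition~\ref{prop:bounds}. By
\eqref{eq:bounds}, $D=0$ on $H\cap U$. We first show that $b=0$.

In case (i), the polynomial $D$ vanishes on an open subset of the hyperplane
$w=0$, so $D=wh$ for a polynomial $h$. Divide \eqref{eq:bounds} by $w>0$ and let
$u$ approach a point of $H\cap U$ with $u_o=u_r=s$. Both bounds tend to $a+b/s$.
Thus $u_o(h-a)=b$ on $H\cap U$. Being a polynomial identity, this holds on all
of $H$. At a vertex $e_z$ with $z\ne o,r$ it gives $b=0$.

In case (ii), $D=0$ on $H$ by continuity. For small $t>0$, take the point of
$K^\circ$ with $u_o=2t$, $u_r=t$, and all other coordinates equal to each other.
There \eqref{eq:bounds} gives $D\ge b/2-O(t)$. As $t\to0$ these points converge
to a point of $H$, so $b=0$.

With $b=0$, the upper bound in \eqref{eq:bounds} minus the lower bound equals
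$-a^-w^2(u_o+u_r)/(u_ou_r)$. Hence $a\ge0$, the bounds coincide, and $D=aw$ on
$U$. In both cases this identity extends to $K$.

Write $a_{or}=a_{ro}$ for the constant of the pair $\{o,r\}$. For distinct
$o,r,z$, the differences $S_o-S_r$, $S_r-S_z$ and $S_z-S_o$ sum to zero. At the
vertex $e_r$ this gives $a_{or}=a_{rz}$. Pairs that share a value thus have the
same constant, and so all pairs have one constant $C\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:suff}}\label{pf:suff}

\begin{proof}
The mechanism is arbitrage-free because $S_o-S_r=C(u_o-u_r)$ vanishes at $\one$.
Against honest peers, the part of the expected reward that depends on the report
$r$ is $C\,Pr[r|o]/R[r]$. If $R$ is $\rho$-close to the prior, then for
$r\ne o$
\[
\frac{Pr[o|o]}{R[o]}\ge\frac{Pr[o|o]}{(1+\rho)Pr[o]}
>\frac{Pr[r|o]}{(1-\rho)Pr[r]}\ge\frac{Pr[r|o]}{R[r]},
\]
which proves a).

For b) we use the equilibrium of \cite{FJR}. Agents are honest when $R$ is
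$\rho$-close to the prior. Otherwise they all report the first value $x$, in a
fixed order, with $R[x]<Pr[x]$. This is a strict equilibrium, since a deviation
loses $C/R[x]$. The prior is then informed, so this value has $R[x]\le Q[x]$.

Fix any $x\in X$. Let $n_t=n_0+Mt$ be the total count of the histogram, and let
$Y_t=n_t(R^t[x]-Q[x])$. Let $W_t$ be the number of observations of $x$ in the
first $t$ rounds, minus $MtQ[x]$. If $Y_t\le0$, then $Y_{t+1}\le M$. If
$Y_t>0$, nobody reports $x$ falsely in the next round, so
$Y_{t+1}-Y_t\le W_{t+1}-W_t$. Summing the latter inequality since the last time
$Y$ was nonpositive, or from the start if there is no such time, gives
\[
Y_t\le\max(n_0,M)+2\max_{j\le t}|W_j|.
\]
By the strong law of large numbers, the right side is $o(t)$ almost surely. So
$\limsup_tR^t[x]\le Q[x]$ for every $x$. Both distributions sum to one, and
therefore $R^t\to Q$.
\end{proof}

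\subsection{Proof of Theorem \ref{thm:stable}}\label{pf:stable}

We use Markov's inequality \cite{DL}: a polynomial $P$ of degree at most $n$ on
an interval of length $l$ satisfies $\max|P'|\le(2n^2/l)\max|P|$ there.

\begin{proof}[Proof of the upper bound]
It suffices to treat $\varepsilon>0$. Constants implicit in $O(\cdot)$ depend
only on $R$.

\emph{Step 1: reduction to three parameters.} Fix $o\ne r$, and apply
Lemma~\ref{lem:pair} with $U=K^\circ$ and $\eta=1/2$. By continuity,
\eqref{eq:p1} and \eqref{eq:p2} hold on $K$. Moreover
$|J|+|J'|=O(\varepsilon)$ on $K$. Adding the inequalities gives
$\ell+\ell'\le O(\varepsilon)$ on $H$. The affine function $\ell+\ell'$ vanishes
at $\one$, which is a convex combination of all vertices of $H$ with positive
weights that depend only on $R$. Hence $|\ell+\ell'|=O(\varepsilon)$ on $H$.

At a vertex $e_z$ with $z\ne o,r$, the two inequalities give
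$\ell\le O(\varepsilon)$ and $\ell'\le O(\varepsilon)$ separately. So both
$|\ell|$ and $|\ell'|$ are $O(\varepsilon)$ at these vertices. Together with
$\one$ and $e_o$, these vertices form an affine basis. Choose $b,b'$ so that
$\ell-bw$ and $\ell'+b'w$ vanish at $e_o$. Both functions are then
$O(\varepsilon)$ in absolute value on the basis, and hence on $K$.

Put $G=D-\alpha'w$ and $d=\alpha-\alpha'$. Dropping the nonnegative terms in
$w^2$, we obtain on $K$
\begin{equation}\label{eq:G}
u_oG\ge(b+du_o)w-c\varepsilon,\qquad u_rG\le b'w+c\varepsilon,
\end{equation}
where $c>0$ depends only on $R$.

\emph{Step 2: the parameters are $O(k^2\varepsilon)$.} Let
$\Lambda=\max(|b|,|b'|,|d|)$. We may assume $\Lambda\ge10^6c\varepsilon$. Every
pair $(u_o,u_r)\in[0,1]^2$ defines a point of $K$, by placing the remaining
probability on one fixed third value. On this square $G$ is a polynomial
$G(u_o,u_r)$ of degree at most $k$. Eliminating $G$ from \eqref{eq:G} gives
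\[
w\big[(b+du_o)u_r-b'u_o\big]\le2c\varepsilon.
\]
At $(u_o,u_r)=(s+\theta,s)$ this reads
\[
\theta\big[A(s)+\theta(ds-b')\big]\le2c\varepsilon,
\qquad\text{where }A(s)=(b-b')s+ds^2.
\]
Taking $\theta=\pm10^{-3}$ and $s\in\{1/4,1/2\}$ gives
$|A(s)|\le2000c\varepsilon+\Lambda/500\le\Lambda/250$. Since
\[
b-b'=8A(1/4)-2A(1/2),\qquad d=8A(1/2)-16A(1/4),
\]
both $|b-b'|$ and $|d|$ are at most $\Lambda/10$. The second inequality of
\eqref{eq:G} at $(1,0)$ gives $b'\ge-c\varepsilon\ge-10^{-6}\Lambda$. So neither
$b$ nor $b'$ equals $-\Lambda$, and one of them equals $\Lambda$. It follows
that $b\ge9\Lambda/10$, and that $b+du_o\ge\Lambda/2$ on the square.

Now let $\theta=4c\varepsilon/\Lambda<1/2$, and consider the polynomial
$P(s)=s\,G(s+\theta,s)$ on $[0,1/2]$. Its degree is at most $k+1$. By
\eqref{eq:G},
\[
(s+\theta)\,G(s+\theta,s)\ge\Lambda\theta/2-c\varepsilon=c\varepsilon,\qquad
P(s)\le\Lambda\theta+c\varepsilon=5c\varepsilon.
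\]
Thus $0\le P\le5c\varepsilon$, $P(0)=0$ and $P(\theta)\ge c\varepsilon/2$.
Markov's inequality gives $c\varepsilon/2\le20(k+1)^2c\varepsilon\,\theta$, that
is, $\Lambda\le160(k+1)^2c\varepsilon$.

\emph{Step 3: a common scale.} By Step 2 and \eqref{eq:G}, we have
$u_oG\ge-O(k^2\varepsilon)$ and $u_rG\le O(k^2\varepsilon)$ on $K$. Each
unordered pair therefore has a constant $a_{or}=a_{ro}$ with
\begin{equation}\label{eq:near}
\min(u_o,u_r)\,|S_o-S_r-a_{or}(u_o-u_r)|=O(k^2\varepsilon)\qquad\text{on }K.
\end{equation}
For distinct $o,r,z$, sum the differences $S_o-S_r$, $S_r-S_z$ and $S_z-S_o$ at
the point $(\one+e_r)/2$. All its coordinates are at least $1/2$, and
$u_r-u_o=u_r-u_z=1/(2R[r])$. By \eqref{eq:near},
$|a_{or}-a_{rz}|=O(k^2\varepsilon)$. So \eqref{eq:near} holds with a single
constant $C$ for all pairs. The states of $\mu_{1/2}$ also have all coordinates
at least $1/2$, and so
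\[
-\varepsilon\le\E_{\mu_{1/2}}[u_oD]\le\frac{C}{4R[o]}+O(k^2\varepsilon).
\]
Hence $C\ge-O(k^2\varepsilon)$, and we can replace $C$ by $\max(C,0)$.
\end{proof}

The lower bound uses polynomial substitutes for the logarithmic payment. Let $F$
be a polynomial with $F(0)=1$, and let $p$ be a polynomial with
$p'(\xi)=(1-F(\xi))/\xi$. Since $sp'(\xi)-1=(s-\xi)p'(\xi)-F(\xi)$, we have
\begin{equation}\label{eq:identity}
s\big(p(s)-p(t)\big)-(s-t)
=\int_t^s(s-\xi)p'(\xi)\,d\xi-\int_t^sF(\xi)\,d\xi.
\end{equation}
If $p'\ge m\ge0$ on $[0,L]$, the first integral is at least $m(s-t)^2/2$ for all
$s,t\in[0,L]$, in either order.

\begin{proof}[Proof of the lower bound]
Let $n=\lfloor k/2\rfloor+1$, let $T_n$ be the Chebyshev polynomial, and take
Jackson's kernel in the algebraic form
\[
F(\xi)=\left(\frac{1-T_n(1-2\xi/L)}{2n^2\xi/L}\right)^2.
\]
This is a polynomial of degree $2n-2\le k$ with $F(0)=1$. By
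Lemma~\ref{lem:poly}, $S_r=p(u_r)$ comes from a $k$-peer payment function
$\tau$. For $s\in[0,1]$ we have $0\le1-T_n(1-2s)\le\min(2,2n^2s)$. Therefore
\[
0\le F(\xi)\le\min\Big(1,\frac{L^2}{n^4\xi^2}\Big)\ \text{ on }(0,L],
\qquad\int_0^LF\le\frac{2L}{n^2}\le\frac{8L}{k^2}.
\]
In particular $p'\ge0$, and \eqref{eq:identity} gives $u_oD\ge w-8L/k^2$ on $K$.
Since $w$ has mean zero, $\tau$ is $(8L/k^2)$-truthful.

As $k\to\infty$, $p'(\xi)\to1/\xi$ uniformly on $[1/4,1]$. Take points of $K$
with $(u_o,u_r)=(1/2,1/4)$ and $(1,3/4)$. Both have $w=1/4$ and weight at least
$1/4$, while their values of $D$ differ by $\log(3/2)+o(1)$. Hence
$\dist(\tau)\ge\frac18\log(3/2)-o(1)$, which exceeds $1/20$ for large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:other}}\label{pf:other}

\begin{proof}
Write $v=u-\one$ and $A_{or}=v_o(\gamma_ov_o-\gamma_rv_r)$. As $\E_\mu[v]=0$, a
belief is $\gamma$-self-predicting exactly when $\E_\mu[A_{or}]>0$ for all
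$o\ne r$.

Take $F(\xi)=(1-\xi)(1-\xi/L)^n$ with $n\ge1$, and the corresponding polynomial
$p$, which has degree $n+1$. We have $F\le1-\xi$ on $[0,1]$ and $F\le0$ on
$[1,L]$, so $p'\ge1/L$ on $[0,L]$. Moreover, for $s\in[0,L]$,
\[
\Big|\int_1^sF\Big|\le\omega_n(s-1)^2,\qquad
\omega_n=\max\Big\{\Big(1-\frac1{2L}\Big)^n,\ \frac{4L}{n+1}\Big\}\to0.
\]
For $s\ge1/2$ this follows by bounding the integrand. For $s<1/2$ it follows
from $\int_0^1F\le L/(n+1)$. With $\sigma=1/(2L)$, identity
\eqref{eq:identity} now gives on $K$
\begin{equation}\label{eq:slack}
u_o\big(p(u_o)-p(u_r)\big)\ge w+\sigma(v_o-v_r)^2-\omega_n(v_o^2+v_r^2).
\end{equation}

Let $\theta_{or}=\sigma(\gamma_o-\gamma_r)/\gamma_r^2$. The quadratic form
$\sigma(v_o-v_r)^2+\theta_{or}A_{or}$ in $(v_o,v_r)$ has coefficient $\sigma>0$
on $v_r^2$, and determinant
\[
\sigma\theta_{or}(\gamma_o-\gamma_r)-\frac{\theta_{or}^2\gamma_r^2}{4}
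=\frac{3\sigma^2(\gamma_o-\gamma_r)^2}{4\gamma_r^2}>0.
\]
It is therefore positive definite. Fix $n$ so large that it is at least
$\omega_n(v_o^2+v_r^2)$ for every ordered pair. Then \eqref{eq:slack} yields
$u_o(p(u_o)-p(u_r))\ge w-\theta_{or}A_{or}$.

Choose $\kappa>0$ with $\kappa\theta_{or}<1$ for all pairs, and put
\[
S_r=\gamma_r(u_r-1)+\kappa\,p(u_r).
\]
By Lemma~\ref{lem:poly}, this is the expected payment of a payment function with
$k=n+1$ peers. For every $\gamma$-self-predicting belief,
\[
\E_\mu[u_o(S_o-S_r)]\ge(1-\kappa\theta_{or})\,\E_\mu[A_{or}]>0.
\]
Since $N\ge3$, we can vary $u_o$ within $K$ while keeping $u_r$ fixed. As $p$
has degree at least two, $S_o-S_r$ is not affine.
\end{proof}

\end{document}
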